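\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Pat}{\mathscr{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The limits of spectral gap inheritance between blocked and collapsed Gibbs samplers for graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implications between the spectral gaps of blocked and collapsed Gibbs samplers are studied for targets that obey a fixed graphical model, with no restriction on the sizes of the state spaces. A spectral gap is known to survive when blocks are enlarged and when a block is split into commuting steps. For Markov random fields on any connected graph, these two rules are shown to be complete: every pattern of presence and absence of spectral gaps that respects them is realized by a strictly positive pairwise field on a countable space. For Bayesian networks, the two rules are shown to be incomplete. A family of two-layer networks is also given in which one sampler inherits a spectral gap from another, for every target on the network, exactly when an associated set system has an exact cover. Deciding inheritance from a directed acyclic graph and two lists of possibly overlapping blocks is therefore NP-hard.
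\end{abstract}

\section{Introduction}

A Gibbs sampler (Geman and Geman (1984), Gelfand and Smith (1990)) explores a multivariate distribution by repeatedly redrawing some coordinates from their conditional distribution given the others. Its user decides which coordinates to draw together (blocking) and which to integrate out (collapsing). These decisions are usually made with a graph in hand, since most targets come with known conditional independences. Because the analysis of even one sampler can be laborious, it is natural to ask what that analysis and the graph together imply about the other samplers.

We first describe the question informally, leaving precise definitions to Section~\ref{sec:prelim}. Let \(\pi\) be a distribution with \(K \geq 2\) coordinates, and let \(P_I\) be the Gibbs step that redraws the coordinates in a block \(I \subset [K] = \{1,\ldots,K\}\). A sampler is a cycle or mixture of such steps, and the family of its blocks, which may overlap, is a \emph{cover} of \([K]\). A collapsed sampler is described by the cover in which the collapsed coordinates are added to every block. By the solidarity principle of Mak and Hobert (2026), the presence of a spectral gap depends only on the cover. We may therefore speak of a cover having a spectral gap, and we call the set of covers that have one the \emph{gap pattern} of \(\pi\).

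The results of Mak and Hobert (2026) give two rules for passing a spectral gap from one cover to another.
\begin{enumerate}
\item[(R1)] \emph{Enlargement.} A cover \(\A\) may be replaced by a cover \(\B\) if each block of \(\A\) lies in a block of \(\B\).
\item[(R2)] \emph{Splitting.} A block \(I \cup J\) may be replaced by \(I\) and \(J\) if the model guarantees that \(P_IP_J = P_{I \cup J}\).
\end{enumerate}
Applied to the cover by singletons, (R1) is their theorem that blocked and collapsed samplers inherit a spectral gap from a full Gibbs sampler. Rule (R2) is their use of conditional independence. They also give a three-variable hierarchical model in which one blocked sampler has a spectral gap and another does not, so some implications certainly fail.

This paper determines how much can be added to the two rules. For connected undirected graphs, the answer is nothing. Given a graph \(G\) on \([K]\), write \(\A \preceq_G \B\) if every connected set of vertices that lies in a block of \(\A\) also lies in a block of \(\B\). In this case \(\B\) is reached from \(\A\) by splitting blocks into connected components and then enlarging. Call a set \(\Pat\) of covers \emph{increasing} if \(\A \in \Pat\) and \(\A \preceq_G \B\) imply \(\B \in \Pat\).

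\begin{thm}\label{thm:intro1}
Let \(G\) be a connected graph on \([K]\). A set of covers is the gap pattern of some Markov random field on \(G\) if and only if it is increasing. Each increasing set is realized by a strictly positive pairwise field on a countable space for which the samplers without a spectral gap are not geometrically ergodic.
\end{thm}

\begin{proof}
Combine Proposition~\ref{prop:order} with Theorem~\ref{thm:realize}.
\end{proof}

Theorem~\ref{thm:intro1} applies in particular to hierarchical models structured as chains or trees. It also excludes implications with several premises: if spectral gaps for several samplers together force one for a further sampler, then one of them already does so alone. Whether this happens can be read from the graph in polynomial time. We additionally show that the sizes of the gaps can be prescribed, up to a factor depending only on \(K\), in any way that respects \(\preceq_G\).

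Directed graphs behave differently. Say that \(\B\) \emph{inherits from} \(\A\) on a directed acyclic graph \(\Gamma\) if every Bayesian network on \(\Gamma\) with a spectral gap for \(\A\) has one for \(\B\).

\begin{thm}\label{thm:intro2}
There are a directed acyclic graph on five vertices and covers \(\A\) and \(\B\) such that \(\B\) inherits from \(\A\) but cannot be obtained from \(\A\) by (R1) and (R2). Moreover, given a directed acyclic graph and two covers listed block by block, it is NP-hard to decide whether the second inherits from the first.
\end{thm}

\begin{proof}
See Proposition~\ref{prop:third} and Corollary~\ref{cor:hard}.
\end{proof}

Hardness follows from an exact characterization of inheritance in a family of two-layer networks (Theorem~\ref{thm:exact}). We do not classify the gap patterns of general Bayesian networks. Theorem~\ref{thm:intro2} shows that no such classification can yield a polynomial-time test for inheritance unless \(\mathrm{P} = \mathrm{NP}\).

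Comparisons of blocked and collapsed samplers go back to Liu (1994), Liu, Wong and Kong (1994), and Roberts and Sahu (1997). Papaspiliopoulos and Roberts (2008) showed how the tails in a hierarchical model govern geometric ergodicity. Solidarity between scans of a full sampler is due to Chlebicka, {\L}atuszy\'nski and Miasojedow (2025), who built on Badea, Grivaux and M\"uller (2011). It has since been quantified and extended by Gaitonde and Mossel (2024), Kwon, Jones and Qin (2026), and Kwon (2026), all of whom hold the blocks fixed. Qin, Ju and Wang (2023) compare random scans with different block sizes. Closest to our results is the example in Section~5 of Mak and Hobert (2026), which realizes one of the six patterns allowed on a path with three vertices. Theorem~\ref{thm:intro1} is analogous to the completeness of graph separation for conditional independence (Geiger and Pearl (1993)). Techniques borrowed from other areas are credited where they are used.

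Section~\ref{sec:prelim} fixes the setting and records two standard lemmas, whose proofs appear in the appendices. Section~\ref{sec:mrf} treats Markov random fields, and Section~\ref{sec:bn} treats Bayesian networks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gibbs steps and covers}

A \emph{target} is a Borel probability measure \(\pi\) on a product \(\X = \X_1 \times \cdots \times \X_K\) of Polish spaces. Let \(X \sim \pi\), and write \(X_I\) and \(X_{-I}\) for the coordinates inside and outside \(I\). The Gibbs step \(P_If = \E[f(X) \mid X_{-I}]\) is an orthogonal projection on \(L^2(\pi)\), and \(\Pi = P_{[K]}\) is the projection onto the constants. We use the same symbol for an operator and its Markov kernel. The quantity
\[
\norm{f - P_If}^2 = \E\Var(f(X) \mid X_{-I})
\]
is nondecreasing in \(I\). If \(L_1,\ldots,L_r\) are commuting orthogonal projections, then
\begin{equation}\label{eq:commute}
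\norm{f - L_1 \cdots L_rf}^2 \leq \sum_{j=1}^r \norm{f - L_jf}^2,
\end{equation}
because \(f - L_1\cdots L_rf\) is the orthogonal sum of the vectors \(L_1\cdots L_{j-1}(f - L_jf)\).

A \emph{cover} is a family \(\A\) of nonempty proper subsets of \([K]\) with union \([K]\). A \emph{sampler on} \(\A\) is a cycle \(P_{I_1}\cdots P_{I_g}\) or a mixture \(\sum_{d=1}^g w_dP_{I_d}\) with positive weights summing to one, where \(\{I_1,\ldots,I_g\} = \A\) and repetitions are allowed. A sampler \(Q\) has a \emph{spectral gap} if the spectral radius of \(Q - \Pi\) is less than one. Put
\[
\Dir_\A(f) = \sum_{I \in \A}\norm{f - P_If}^2, \qquad
\lambda_\pi(\A) = \inf\left\{\frac{\Dir_\A(f)}{\Var_\pi f} : f \in L^2(\pi),\ \Var_\pi f > 0\right\},
\]
with \(\inf\emptyset = \infty\). Unless \(\pi\) is a point mass, \(\lambda_\pi(\A)/|\A|\) is the spectral gap of the mixture that weights all blocks equally. We use solidarity in the following form (Mak and Hobert (2026), Corollary~3.5).

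\begin{lem}\label{lem:solid}
A sampler on \(\A\) has a spectral gap if and only if \(\lambda_\pi(\A) > 0\).
\end{lem}

A collapsed sampler is a sampler for the marginal law of some \(X_I\). If its blocks are \(J_1,\ldots,J_g\), we assign it the cover with blocks \(J_d \cup ([K]\setminus I)\). The enlarged step performs the collapsed step and then draws \(X_{-I}\) given \(X_I\). The two samplers therefore have the same spectral gap and, from the first iteration on, the same total variation distance to stationarity (Mak and Hobert (2026), Proposition~4.7 and Remark~4.8). All statements below thus include collapsed samplers.

\subsection{Graphical models}

Let \(G\) be a graph on \([K]\). A nonempty set of vertices is \emph{connected} if it induces a connected subgraph. The target is a \emph{Markov random field} on \(G\) if \(X_I\) and \(X_J\) are conditionally independent given \(X_{-(I\cup J)}\) whenever \(I\) and \(J\) are disjoint and no edge joins them. For such sets, Fubini's theorem gives
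\begin{equation}\label{eq:ci}
P_IP_J = P_JP_I = P_{I\cup J};
\end{equation}
see Mak and Hobert (2026), Proposition~4.12.

We call a target \emph{positive} if it is a strictly positive mass function on a product of finite or countable sets. Every sampler for a positive target is irreducible and aperiodic. A \emph{pairwise field} on \(G\) is a positive target of the form
\[
\pi(x) \propto \prod_{v \in [K]}\phi_v(x_v)\prod_{uv \text{ an edge}}\phi_{uv}(x_u,x_v).
\]
Every pairwise field on \(G\) is a Markov random field on \(G\).

For a directed acyclic graph \(\Gamma\) on \([K]\), the target is a \emph{Bayesian network} on \(\Gamma\) if it can be generated by drawing the coordinates in a topological order, each from a kernel that depends only on the values of its parents.

\subsection{Products of targets}

Let \(\pi_1,\pi_2,\ldots\) be a finite or infinite sequence of targets, each with \(K\) coordinates, and let \(X^k \sim \pi_k\) be independent. Their \emph{product} is the target whose \(i\)th coordinate is the sequence \((X^k_i)_k\). The first part of the next lemma is a version of the tensorization of maximal correlation (Witsenhausen (1975)).

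\begin{lem}\label{lem:prod}
Let \(\pi\) be the product of \(\pi_1,\pi_2,\ldots\).
\begin{enumerate}
\item For every cover \(\A\), we have \(\lambda_\pi(\A) = \inf_k \lambda_{\pi_k}(\A)\).
\item Suppose that each \(\pi_k\) is positive on a finite space and has a state \(\zero^k\) such that \(\sum_k(1 - \pi_k(\zero^k)) < \infty\). Then \(\pi\) is positive after null sets are removed from the coordinate spaces. If every \(\pi_k\) is a pairwise field on \(G\), or every \(\pi_k\) is a Bayesian network on \(\Gamma\), then so is \(\pi\).
\end{enumerate}
\end{lem}

\section{Inheritance of a spectral gap in Markov random fields}\label{sec:mrf}

\subsection{An ordering of covers}

The necessity in Theorem~\ref{thm:intro1} amounts to applying (R2) and then (R1).

\begin{prop}\label{prop:order}
If \(\pi\) is a Markov random field on \(G\) and \(\A \preceq_G \B\), then \(\lambda_\pi(\A) \leq K|\A|\,\lambda_\pi(\B)\).
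\end{prop}

\begin{proof}
Let \(I \in \A\) have connected components \(I_1,\ldots,I_r\). By \eqref{eq:ci}, the steps \(P_{I_j}\) commute and have product \(P_I\). Each \(I_j\) lies in a block of \(\B\), so \(\norm{f - P_{I_j}f}^2 \leq \Dir_\B(f)\). Now \eqref{eq:commute} gives \(\norm{f - P_If}^2 \leq K\Dir_\B(f)\), and it remains to sum over \(I\).
\end{proof}

\subsection{Realization of every increasing pattern}

\begin{thm}\label{thm:realize}
Let \(G\) be connected, and let \(\Pat\) be an increasing set of covers. There is a pairwise field on \(G\) with gap pattern \(\Pat\) such that no sampler on a cover outside \(\Pat\) is geometrically ergodic.
\end{thm}

The proof rests on a finite field that slows down a given cover \(\B\), and the covers below it, without slowing down any other cover.

\begin{lem}\label{lem:gadget}
Let \(G\) be connected. There is a number \(M\), depending only on \(K\), with the following property. For every cover \(\B\) and all \(a,\eta \in (0,1]\), there are a pairwise field \(\pi\) on \(G\) with at most \(M\) states, a state \(\zero\), and a nonempty set of states \(T\) not containing \(\zero\), such that:
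\begin{enumerate}
\item \(1 - \pi(\zero) \leq M\max\{a,\eta\}\).
\item If \(\A \preceq_G \B\), then \(P_I(x,T^c) \leq M\eta a^{-K}\) for all \(I \in \A\) and \(x \in T\), and
\[
\frac{\eta}{2M^3} \leq \lambda_\pi(\A) \leq 2|\A|M\eta a^{-K}.
\]
\item If \(\A \not\preceq_G \B\), then \(\lambda_\pi(\A) \geq 1/(2M^3)\).
\end{enumerate}
\end{lem}

The field stores one bit on a connected set of vertices that never fits inside a block of \(\B\). Single-coordinate updates can move the bit from one such set to another. The vertices coordinate this movement by means of clocks that nearly agree across edges.

\begin{proof}
\emph{The field.} Let \(\mathcal{N}\) be the family of connected sets that lie in no block of \(\B\). Then \([K] \in \mathcal{N}\), and \(\A \preceq_G \B\) exactly when no block of \(\A\) contains a member of \(\mathcal{N}\). For \(N \in \mathcal{N}\), let \(d_N(v) \leq K-1\) be the distance in \(G\) from \(v\) to \(N\).

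Let \(\mathbb{S}\) be the tree consisting of a center \(o\) and, for each \(N \in \mathcal{N}\), a path \((N,1),\ldots,(N,2K)\) with \((N,1)\) adjacent to \(o\). We refer to these paths as legs and to the points of \(\mathbb{S}\) as clocks. A vertex \(v\) is \emph{informed} at the clock \(c\) if \(c = o\), or if
\[
c = (N,t) \quad\text{and}\quad t + d_N(v) \leq 2K.
\]
The space \(\X_v\) consists of a blank symbol \(\bot\) and all pairs \((c,s)\) with \(c \in \mathbb{S}\), where \(s \in \{0,1\}\) if \(v\) is informed at \(c\), and \(s = *\) otherwise. The total number of states is at most \(M = (K2^{K+2}+3)^K\). Let \(\zero\) be the state in which every coordinate is \((o,0)\).

An edge \(uv\) of \(G\) is \emph{violated} by \(x\) if \(x_u = (c_u,s_u)\) and \(x_v = (c_v,s_v)\) are both nonblank and either \(c_u\) and \(c_v\) are at distance greater than one in \(\mathbb{S}\), or \(\{s_u,s_v\} = \{0,1\}\). Fix a spanning tree \(G_0\) of \(G\), and define
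\begin{align*}
m(x) &= \#\{v : x_v \neq (o,0) \text{ and } x_v \neq \bot\},\\
\ell(x) &= \#\{\text{violated edges}\} + \#\{\text{components of } \{v : x_v = \bot\} \text{ in } G_0\}.
\end{align*}
Let \(\pi(x)\) be proportional to the weight \(a^{m(x)}\eta^{\ell(x)}\). The number of components of a forest is its number of vertices minus its number of edges. Hence \(m\) and \(\ell\) are sums of vertex terms and edge terms, and \(\pi\) is a pairwise field on \(G\). The state \(\zero\) has weight one, and every other state has weight at most \(\max\{a,\eta\}\). This proves the first assertion.

\emph{The stored bit.} Call \(x\) \emph{admissible} if \(\ell(x) = 0\). We claim that the informed vertices of an admissible state form a connected set containing a member of \(\mathcal{N}\). If some clock is \(o\), then all clocks are within distance \(K-1\) of \(o\), so every vertex is informed. Otherwise, since \(G\) is connected, all clocks lie on one leg, say \(c_v = (N,t_v)\). Every vertex of \(N\) is then informed. An informed vertex \(v \notin N\) has a neighbor \(u\) with \(d_N(u) = d_N(v) - 1\), and \(u\) is informed because \(t_u \leq t_v + 1\). Since \(N\) is connected, the claim follows.

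Consequently, all informed vertices of an admissible state display the same bit. Admissible states thus correspond bijectively to pairs consisting of a bit and a \emph{Lipschitz} assignment of clocks, by which we mean that adjacent vertices have clocks at distance at most one. Let \(T\) be the set of admissible states with bit \(1\). Each has weight \(a^K\). Changing the bit to \(0\) does not decrease the weight, so \(\pi(T) \leq 1/2\).

Suppose that \(\A \preceq_G \B\), and take \(I \in \A\) and \(x \in T\). By the claim, some vertex outside \(I\) displays the bit \(1\). A state that agrees with \(x\) outside \(I\) is therefore in \(T\) or inadmissible. Inadmissible states have weight at most \(\eta\), so \(P_I(x,T^c) \leq M\eta a^{-K}\). It follows that
\[
\norm{\ind_T - P_I\ind_T}^2 = \sum_{x \in T}\pi(x)P_I(x,T^c) \leq \pi(T)M\eta a^{-K}.
\]
Since \(\Var_\pi \ind_T \geq \pi(T)/2\), this gives the upper bound on \(\lambda_\pi(\A)\).

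\emph{Paths to \(\zero\).} A Lipschitz assignment can be turned into the constant assignment at any \(z \in \mathbb{S}\) by changing one clock at a time. To do so, repeatedly choose a vertex whose clock \(c\) is farthest from \(z\), and move that clock to the next point \(c'\) toward \(z\). As \(\mathbb{S}\) is a tree, the neighbors of this vertex have clocks in \(\{c,c'\}\), so the assignment stays Lipschitz. (This retraction is familiar from the theory of dismantlable graphs; see Brightwell and Winkler (2000).) With the bit held fixed, each move changes one coordinate of the state.

Let \(\A\) be any cover. We join each state \(x\) to \(\zero\) as follows.
\begin{enumerate}
\item[(a)] Suppose that \(x\) is inadmissible. If it has no blank, blank one end of a violated edge. Next, blank the remaining vertices one at a time, always choosing a vertex adjacent in \(G_0\) to a blank. Finally, replace the blanks by \((o,0)\) one at a time, keeping the remaining blanks connected in \(G_0\). Neither \(m\) nor \(\ell\) ever increases.
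\item[(b)] If \(x\) is admissible with bit \(0\), retract its clocks to \(o\). Again neither \(m\) nor \(\ell\) increases.
\item[(c)] Suppose that \(x \in T\) and that a block of \(\A\) contains some \(N \in \mathcal{N}\). Retract the clocks to \((N,2K)\), where exactly the vertices of \(N\) are informed. Change the bit to \(0\), which alters only the coordinates in \(N\). The weight has remained \(a^K\) so far. Continue as in (b).
\item[(d)] If \(x \in T\) and there is no such block, blank one vertex and continue as in (a). The first move multiplies the weight by at least \(\eta\).
\end{enumerate}
Consecutive states on these paths agree outside some block of \(\A\). Every state \(y\) on the path from \(x\) satisfies \(\pi(y) \geq \kappa\pi(x)\), where \(\kappa = \eta\) if \(\A \preceq_G \B\) and \(\kappa = 1\) otherwise. After erasing loops, each path has fewer than \(M\) moves.

We finish with a canonical path estimate (cf.\ Diaconis and Stroock (1991)). If \(y \neq z\) agree outside \(I\), then \(P_If(y) = P_If(z)\), and so
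\[
\min\{\pi(y),\pi(z)\}\,|f(y) - f(z)|^2 \leq 2\norm{f - P_If}^2.
\]
The triangle inequality along the path gives \(\pi(x)|f(x) - f(\zero)|^2 \leq 2M^2\Dir_\A(f)/\kappa\). Summing over \(x\) yields \(\Var_\pi f \leq 2M^3\Dir_\A(f)/\kappa\), which proves both lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
If \(\Pat\) contains every cover, take \(K\) independent fair bits, for which \(\lambda_\pi(\A) \geq 1\) by \eqref{eq:commute}. Otherwise, for each \(\B \notin \Pat\) and each \(k \geq 1\), let \(\pi_{\B,k}\) be the field of Lemma~\ref{lem:gadget} with \(a = 2^{-k}\) and \(\eta = a^{K+1}\). Let \(\pi\) be the product of all these fields. By Lemma~\ref{lem:prod}, it is a pairwise field on \(G\).

If \(\A \in \Pat\), then \(\A \not\preceq_G \B\) for every \(\B \notin \Pat\), so \(\lambda_\pi(\A) \geq 1/(2M^3)\). If \(\B \notin \Pat\), then \(\lambda_\pi(\B) \leq 2|\B|M2^{-k}\) for every \(k\). By Lemma~\ref{lem:solid}, the gap pattern is \(\Pat\).

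Now let \(Q\) be a sampler on \(\B \notin \Pat\) that makes at most \(g\) Gibbs steps per iteration. Let \(T_k\) be the set of states whose \((\B,k)\)-factor lies in its set \(T\), and let \(\zero\) denote the state in which every factor is at its distinguished state. A Gibbs step for \(\pi\) performs a Gibbs step in each factor, so \(Q(x,T_k) \geq 1 - gM2^{-k}\) for all \(x \in T_k\). By irreducibility, the chain started at \(\zero\) has a positive probability of entering \(T_k\) before its return time \(\tau\) to \(\zero\). Hence
\[
\liminf_{n \to \infty}\Pr(\tau > n)^{1/n} \geq 1 - gM2^{-k} \quad\text{for every } k,
\]
and \(\tau\) has no exponential moment. Kendall's theorem (Meyn and Tweedie (2009), Theorem~15.1.1) states that, for an aperiodic positive recurrent state, \(Q^n(\zero,\zero)\) converges at a geometric rate if and only if \(\tau\) has an exponential moment. Thus \(Q\) is not geometrically ergodic.
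\end{proof}

\subsection{Consequences}

\begin{cor}\label{cor:multi}
Let \(G\) be connected, and let \(\A_1,\ldots,\A_r,\B\) be covers. The following are equivalent:
\begin{enumerate}
\item Every Markov random field on \(G\) with spectral gaps for \(\A_1,\ldots,\A_r\) has a spectral gap for \(\B\).
\item For some \(j\), each connected component of each block of \(\A_j\) lies in a block of \(\B\).
\end{enumerate}
\end{cor}

\begin{proof}
The second assertion says that \(\A_j \preceq_G \B\) for some \(j\), so it implies the first by Proposition~\ref{prop:order}. If it fails, apply Theorem~\ref{thm:realize} to the increasing set \(\{\A : \A \not\preceq_G \B\}\).
\end{proof}

The sizes of the gaps can be prescribed as well.

\begin{cor}\label{cor:quant}
Let \(G\) be connected, and assign a number \(\gamma(\A) \in (0,1]\) to each cover so that \(\gamma(\A) \leq \gamma(\B)\) whenever \(\A \preceq_G \B\). There is a pairwise field \(\pi\) on \(G\) with finitely many states such that
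\[
C^{-1}\gamma(\A) \leq \lambda_\pi(\A) \leq C\gamma(\A) \quad\text{for every cover } \A,
\]
where \(C\) depends only on \(K\).
\end{cor}

\begin{proof}
Take the product, over all covers \(\B\), of the fields of Lemma~\ref{lem:gadget} with \(a = 1\) and \(\eta = \gamma(\B)\). Every factor has \(\lambda(\A) \geq \gamma(\A)/(2M^3)\), and the factor indexed by \(\A\) has \(\lambda(\A) \leq 2^{K+1}M\gamma(\A)\). Apply Lemma~\ref{lem:prod}.
\end{proof}

As an illustration, take the path \(U - W - V\), which underlies the hierarchical model of Mak and Hobert (2026). A cover is determined, up to equivalence under \(\preceq_G\), by which of the two edges lie in its blocks. The lowest of the four classes contains the full sampler. The blocked samplers \(P_{\{U\}}P_{\{V,W\}}\) and \(P_{\{V\}}P_{\{U,W\}}\) represent two incomparable classes, and the collapsed sampler for \((U,V)\) represents the highest. There are six increasing sets, and all six occur. In one of them, both blocked samplers have a spectral gap and the full sampler does not. This pattern is akin to the Markov chains of Bradley (2001), which are \(\rho\)-mixing but not interlaced \(\rho\)-mixing.

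\begin{rem}
If \(G\) is disconnected, a Markov random field on \(G\) is the product of its marginals on the components. By Lemma~\ref{lem:prod}, a cover \(\A\) then has a spectral gap exactly when, for each component \(V\) that lies in no block, the nonempty sets \(I \cap V\), \(I \in \A\), form a cover with a spectral gap for the law of \(X_V\). Applying Theorem~\ref{thm:intro1} to each component therefore describes the gap patterns of every graph.
\end{rem}

\section{Inheritance of a spectral gap in Bayesian networks}\label{sec:bn}

In this section, vertices carry the names of their random variables. It is often convenient to specify a Gibbs step by the variables on which it conditions, its block being the set of all the others.

\subsection{An inheritance beyond the two rules}

Let \(\Gamma\) be the graph
\[
U_1 \to W_1 \leftarrow U_2 \to W_2 \leftarrow U_3.
\]
Let \(\A = \{\{U_1,U_2,U_3\},\{W_1,W_2\}\}\), and let \(\B\) be the cover whose three steps condition on \((W_1,U_3)\), on \((U_1,W_2)\), and on \((U_1,U_3)\).

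\begin{prop}\label{prop:third}
The cover \(\B\) inherits from \(\A\) on \(\Gamma\), but it cannot be obtained from \(\A\) by any sequence of applications of (R1) and (R2), even if the sets \(I\) and \(J\) in (R2) are allowed to overlap.
\end{prop}

\begin{proof}
Let \(\pi\) be a Bayesian network on \(\Gamma\) with \(\lambda_\pi(\A) \geq \lambda > 0\). For a function \(h\) of \(U_1\) alone,
\[
\lambda\Var h \leq \Dir_\A(h) = \E\Var(h \mid W_1,W_2) \leq \E\Var(h \mid W_1).
\]
Now let \(h\) be a function of \((U_1,U_3)\). Since \(U_3\) is independent of \((U_1,W_1)\), we may apply the last inequality for each fixed value of \(U_3\) to obtain
\[
\lambda\,\E\Var(h \mid U_3) \leq \E\Var(h \mid W_1,U_3).
\]
Similarly, \(\lambda\,\E\Var(h \mid U_1) \leq \E\Var(h \mid U_1,W_2)\). Adding these and using \eqref{eq:commute} for the independent variables \(U_1\) and \(U_3\) gives \(\lambda\Var h \leq \Dir_\B(h)\).

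For a general \(f\), put \(h = \E[f \mid U_1,U_3]\). Then \(\norm{f - h} \leq \Dir_\B(f)^{1/2}\), and
\[
\Dir_\B(h)^{1/2} \leq \Dir_\B(f)^{1/2} + \sqrt{3}\,\norm{f - h} \leq 3\Dir_\B(f)^{1/2}.
\]
Hence \((\Var f)^{1/2} \leq (1 + 3\lambda^{-1/2})\Dir_\B(f)^{1/2}\), so \(\B\) has a spectral gap.

For the second claim, call a block \emph{large} if it contains \(\{U_1,W_1\}\), \(\{U_3,W_2\}\), or \(\{U_1,U_2,U_3\}\). The cover \(\A\) has a large block, and \(\B\) has none. Rule (R1) preserves the existence of a large block, so it suffices to show that (R2) does too. Suppose that \(I \cup J\) is large and that \(P_IP_J = P_{I\cup J}\) for every Bayesian network on \(\Gamma\).

If \(I \cup J \supseteq \{U_1,W_1\}\), let \(W_1 = U_1\) be a fair bit and let the other variables be constant. A Gibbs step for this target differs from the identity exactly when its block contains \(\{U_1,W_1\}\). Thus \(I\) or \(J\) is large. The pair \(\{U_3,W_2\}\) is handled in the same way. The only remaining case is \(I \cup J = \{U_1,U_2,U_3\}\). Here let the \(U_i\) be independent fair signs, with \(W_1 = U_1U_2\) and \(W_2 = U_2U_3\). Then \(P_{I\cup J} \neq \Id\), whereas every proper subset of \(I \cup J\) gives the identity. Again \(I\) or \(J\) is large.
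\end{proof}

\subsection{A connection to exact covers}

Let \(R\) be a nonempty finite set, and let \(\F\) be a nonempty family of nonempty subsets of \(R\). An \emph{exact cover} is a subfamily of \(\F\) that partitions \(R\). Define a two-layer graph \(\Gamma_\F\) with the following vertices:
\begin{itemize}
\item a vertex \(U_i\) with no parents, for each \(i \in R\);
\item a vertex \(W_D\) with parents \(U_D = (U_i)_{i \in D}\), for each \(D \in \F\);
\item a vertex \(Z\) whose parents are all the \(U_i\).
\end{itemize}
Write \(W = (W_D)_{D \in \F}\) and \(U_{-D} = U_{R\setminus D}\). Let \(\A_\F\) be the cover whose two steps condition on \(Z\) and on \(W\). It describes the collapsed two-component Gibbs sampler for \((Z,W)\). Let \(\B_\F\) be the cover with one step that conditions on \(Z\) and, for each \(D \in \F\), one step that conditions on \((W_D,U_{-D})\).

\begin{thm}\label{thm:exact}
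If \(\F\) contains an exact cover, then \(\lambda_\pi(\B_\F) \geq \lambda_\pi(\A_\F)\) for every Bayesian network \(\pi\) on \(\Gamma_\F\). If it does not, then there is a positive Bayesian network \(\pi\) on \(\Gamma_\F\) with \(\lambda_\pi(\A_\F) \geq 1/16\) and \(\lambda_\pi(\B_\F) = 0\).
\end{thm}

Deciding whether an exact cover exists is NP-complete (Karp (1972)), and \(\Gamma_\F\), \(\A_\F\), and \(\B_\F\) can be written down in polynomial time. Theorem~\ref{thm:exact} therefore has the following consequence.

\begin{cor}\label{cor:hard}
It is NP-hard to decide whether a given cover inherits from another on a given directed acyclic graph. This remains true for two-layer graphs, and it remains true if only positive targets are considered.
\end{cor}

The main ingredient of Theorem~\ref{thm:exact} is the next lemma, which is proved in Section~\ref{sec:hide}. Think of \(W_D\) as a summary of \(U_D\). The lemma provides a statistic that can be recovered accurately when any one summary replaces its data, but that is uncorrelated with every function of all the summaries.

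\begin{lem}\label{lem:hide}
Let \(R\) be a nonempty finite set, and let \(\F\) be a possibly empty family of nonempty subsets of \(R\) that contains no exact cover. For every \(\varepsilon > 0\), there are independent random variables \(U_i\), \(i \in R\), each taking finitely many values, functions \(W_D = w_D(U_D)\), \(D \in \F\), and a real function \(S = s(U_R)\) such that
\[
\E S^2 = 1, \qquad \E[S \mid W] = 0, \qquad \E\Var(S \mid W_D,U_{-D}) \leq \varepsilon \quad (D \in \F).
\]
\end{lem}

We call such a triple \((U,W,S)\) an \emph{\(\varepsilon\)-scheme} for \((R,\F)\).

\begin{rem}
The lemma is false for \(\varepsilon = 0\). The family \(\F = \{\{1,2\},\{2\},\{2,3\}\}\) contains no exact cover of \(\{1,2,3\}\). If recovery were exact and two possible values \(u\) and \(u'\) had the same summaries, then
\[
s(u_1,u_2,u_3) = s(u_1',u_2',u_3) = s(u_1',u_2,u_3) = s(u_1',u_2',u_3').
\]
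Hence \(S\) would be a function of \(W\). So an exactly conserved bit on a finite space, as in Section~\ref{sec:mrf}, is not available here.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let \(D_1,\ldots,D_r\) be an exact cover. The pairs \(Y_j = (U_{D_j},W_{D_j})\) are then independent. Let \(L_j\) be conditional expectation given \(W_{D_j}\) and \((Y_l)_{l \neq j}\). By independence, the \(L_j\) commute, and their product is conditional expectation given \((W_{D_1},\ldots,W_{D_r})\). By \eqref{eq:commute},
\[
\E\Var(f \mid W) \leq \norm{f - L_1\cdots L_rf}^2 \leq \sum_{j=1}^r\norm{f - L_jf}^2 \leq \sum_{j=1}^r\E\Var(f \mid W_{D_j},U_{-D_j}).
\]
Thus \(\Dir_{\A_\F} \leq \Dir_{\B_\F}\), which proves the first claim.

Suppose now that there is no exact cover. Fix \(k \geq 1\), put \(a = 2^{-k}\) and \(n = |R|\), and take an \(a^4\)-scheme. Passing to independent copies and replacing \(S\) by their normalized sum gives another \(a^4\)-scheme. By the central limit theorem and uniform integrability, we may therefore assume that \(\E|S| \geq 3/4\) and \(\Pr(|S| \leq a) \leq a\). Set \(Z = \ind\{S > 0\}\). Since \(\E[S \mid W] = 0\),
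\[
\tfrac38 \leq \E[SZ] = \E\bigl[S(Z - \E[Z \mid W])\bigr] \leq \bigl(\E\Var(Z \mid W)\bigr)^{1/2}.
\]
With \(\widehat S = \E[S \mid W_D,U_{-D}]\), we also have
\[
\E\Var(Z \mid W_D,U_{-D}) \leq \Pr\bigl(Z \neq \ind\{\widehat S > 0\}\bigr) \leq \Pr(|S| \leq a) + \Pr(|S - \widehat S| > a) \leq 2a.
\]

Next, independently for each \(i\), replace \(U_i\) by a new symbol \(\bot\) with probability \(1 - a\). Replace \(W_D\) by \(\bot\) if one of its parents is \(\bot\), and replace \(Z\) by \(0\) if one of its parents is \(\bot\). The event that no replacement occurs has probability \(a^n\) and is determined by \((W_D,U_{-D})\) for each \(D\). In the resulting Bayesian network,
\[
\tfrac{9}{64}a^n \leq \E\Var(Z \mid W) \leq \Var Z \leq a^n, \qquad \E\Var(Z \mid W_D,U_{-D}) \leq 2a^{n+1}.
\]
The state \(\zero^k\) in which \(Z = 0\) and all other coordinates are \(\bot\) has probability at least \(1 - na\). These quantities are continuous in the joint mass function. Mixing the kernel at each vertex with a sufficiently small multiple of the uniform distribution therefore gives a positive Bayesian network \(\pi_k\) with \(\pi_k(\zero^k) \geq 1 - 2na\) and
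\begin{equation}\label{eq:final}
\E\Var(Z \mid W) \geq \tfrac18\Var Z, \qquad \E\Var(Z \mid W_D,U_{-D}) \leq 15a\Var Z.
\end{equation}

Using \(Z\) as a test function shows that \(\lambda_{\pi_k}(\B_\F) \leq 15|\F|2^{-k}\). To bound \(\lambda_{\pi_k}(\A_\F)\), take a mean-zero \(f\) of norm one, and put \(f_1 = \E[f \mid Z]\), \(f_2 = \E[f \mid W]\), and \(t = \norm{f_1}^2 + \norm{f_2}^2\). Since \(Z\) is binary, \(f_1\) is a multiple of \(Z - \E Z\). So \eqref{eq:final} gives \(|\langle f_1,f_2\rangle| \leq \rho\norm{f_1}\norm{f_2}\) with \(\rho = \sqrt{7/8}\). Hence
\[
t = \langle f, f_1 + f_2\rangle \leq \norm{f_1 + f_2} \leq \sqrt{(1+\rho)t},
\]
and \(\Dir_{\A_\F}(f) = 2 - t \geq 1 - \rho \geq 1/16\). By Lemma~\ref{lem:prod}, the product of \(\pi_1,\pi_2,\ldots\) has the required properties.
\end{proof}

\subsection{Hiding a statistic from all the summaries}\label{sec:hide}

The proof of Lemma~\ref{lem:hide} has three steps. The first hides a statistic from every subfamily of summaries that fails to link \(R\) together. It multiplies independent secrets, as in the secret-sharing scheme of Ito, Saito and Nishizeki (1989). The second adds a little correlated noise, chosen so that tilting by the statistic has the same effect on the summaries as changing the noise parameters. This step was suggested by the theorem of Evans (2018) on the dimension of the margins of a Bayesian network, although we do not use that theorem. The third step replicates the model with unknown noise parameters and uses the integration by parts behind the van Trees inequality (Gill and Levit (1995)).

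\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We use induction on \(|R|\). If \(|R| = 1\), then \(\F\) is empty, and a fair sign serves as \(S\). Let \(|R| \geq 2\), and fix \(\delta \in (0,1)\).

\emph{Step 1.} For a nonempty proper subset \(H\) of \(R\), let \(\F_H = \{D \in \F : D \subseteq H\}\), and call \(H\) \emph{bad} if \(\F_H\) contains no exact cover of \(H\). At least one of \(H\) and \(R\setminus H\) is bad. By induction, choose a \(\delta\)-scheme \((U^H,W^H,S^H)\) for \((H,\F_H)\) for each bad \(H\), independently for different \(H\). For \(D \in \F\setminus\F_H\), put \(W^H_D = U^H_{D\cap H}\), which is constant if \(D \cap H\) is empty. With \(H\) ranging over the bad sets, define
\[
Y_i = (U^H_i)_{H \ni i}, \qquad V_D = (W^H_D)_H, \qquad S_0 = \prod_H S^H.
\]
The \(Y_i\) are independent, \(V_D\) is a function of \(Y_D\), and \(S_0\) has mean zero and variance one. By independence,
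\[
\E[S_0 \mid V_D,Y_{-D}] = \prod_H\E[S^H \mid W^H_D,U^H_{H\setminus D}].
\]
The factors are independent, and each has second moment at least \(1 - \delta\). Therefore
\begin{equation}\label{eq:dec0}
\E\Var(S_0 \mid V_D,Y_{-D}) \leq 2^{|R|}\delta.
\end{equation}

Call a subfamily \(\mathcal{G} \subseteq \F\) \emph{separated} if there is a nonempty proper subset \(H\) of \(R\) such that each member of \(\mathcal{G}\) lies in \(H\) or in \(R\setminus H\). We may take this \(H\) to be bad. Then \((V_D)_{D \in \mathcal{G}}\) depends on the scheme for \(H\) only through \((W^H_D)_{D \in \F_H}\), given which \(S^H\) has mean zero. It follows that
\begin{equation}\label{eq:sep}
\E[S_0 \mid (V_D)_{D \in \mathcal{G}}] = 0 \quad\text{for every separated } \mathcal{G}.
\end{equation}

\emph{Step 2.} Encode each \(V_D\) as a string of bits \((B_j)_{j \in J_D}\) in \(\{0,1\}\), with disjoint index sets \(J_D\). Let \(J = \bigcup_D J_D\), and write \(D(j) = D\) for \(j \in J_D\). For \(\alpha \subseteq J\), write \(B^\alpha = \prod_{j \in \alpha}B_j\), and use the same notation for other vectors indexed by \(J\). Call \(\alpha\) \emph{linked} if the family \(\{D(j) : j \in \alpha\}\) is not separated. Three facts follow from this definition.
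\begin{enumerate}
\item[(i)] A superset of a linked set is linked.
\item[(ii)] No subset of a single \(J_D\) is linked, because \(D \neq R\).
\item[(iii)] If \(\beta\) is linked, then the graph on \(\beta\) that joins \(j\) and \(j'\) when \(D(j) \cap D(j') \neq \emptyset\) is connected. Otherwise, the union of the sets \(D(j)\) over one component would serve as \(H\).
\end{enumerate}
Define
\[
c_\alpha = \frac{\E[S_0B^\alpha]}{\E[B^\alpha]}, \qquad b_\beta = \sum_{\alpha \subseteq \beta}(-1)^{|\beta\setminus\alpha|}c_\alpha,
\]
where \(c_\alpha = 0\) if \(B^\alpha\) vanishes almost surely. By \eqref{eq:sep} and (i), \(b_\beta = 0\) unless \(\beta\) is linked. From now on, \(\beta\) ranges over linked sets only. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\E[S_0B^\alpha] = \E[B^\alpha]\sum_{\beta \subseteq \alpha}b_\beta, \qquad \alpha \subseteq J.
\end{equation}

Fix \(p \in (0,1)\), and put \(\kappa = p/(2-p)\) and \(\ell_\beta = \log(1 + \kappa^{|\beta|})\). Let \(\theta = (\theta_\beta)\) be a parameter with \(0 \leq \theta_\beta \leq \ell_\beta\). For each \(\beta\), choose a spanning tree of the graph in (iii) and an index \(j_\beta \in \beta\). Introduce the following auxiliary variables for each \(\beta\), all independent of each other and of the \(Y_i\). Each is assigned to an element of \(R\).
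\begin{itemize}
\item For each edge \(jj'\) of the tree, a fair sign, assigned to an element of \(D(j) \cap D(j')\).
\item A sign \(\zeta_\beta\) with mean \((e^{\theta_\beta} - 1)\kappa^{-|\beta|} \in [0,1]\), assigned to an element of \(D(j_\beta)\).
\item For each \(j \in \beta\), a coin with success probability \(p\), assigned to an element of \(D(j)\).
\end{itemize}
For \(j \in \beta\), let \(\sigma_{\beta,j}\) be the product of the signs on the tree edges at \(j\), multiplied by \(\zeta_\beta\) if \(j = j_\beta\). Let \(\xi_{\beta,j} = 0\) if \(\sigma_{\beta,j} = -1\) and the corresponding coin succeeds, and let \(\xi_{\beta,j} = 1\) otherwise. Given the signs, the \(\xi_{\beta,j}\) are independent, with means \((1 - p/2)(1 + \kappa\sigma_{\beta,j})\).

The product of the \(\sigma_{\beta,j}\) over a nonempty proper subset of \(\beta\) has mean zero, since some tree edge has exactly one end in that subset. Their product over all of \(\beta\) is \(\zeta_\beta\). Expanding, we find
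\[
\E_\theta\prod_{j \in \alpha\cap\beta}\xi_{\beta,j} =
\begin{cases}
(1 - p/2)^{|\beta|}e^{\theta_\beta}, & \beta \subseteq \alpha,\\
(1 - p/2)^{|\alpha\cap\beta|}, & \text{otherwise}.
\end{cases}
\]
Hence the total noise \(\xi_j = \prod_{\beta \ni j}\xi_{\beta,j}\) satisfies
\begin{equation}\label{eq:noise}
\E_\theta[\xi^\alpha] = q_\alpha\exp\Bigl(\sum_{\beta \subseteq \alpha}\theta_\beta\Bigr),
\end{equation}
where \(q_\alpha\) does not depend on \(\theta\).

Put \(\widetilde B_j = B_j\xi_j\) and \(\widetilde V_D = (\widetilde B_j)_{j \in J_D}\). Note that \(\widetilde V_D\) is a function of \(Y_D\) and the auxiliary variables assigned to elements of \(D\). Let \(\partial = \sum_\beta b_\beta\,\partial/\partial\theta_\beta\). Since \(\xi\) is independent of \((S_0,B)\), equations \eqref{eq:mobius} and \eqref{eq:noise} give
\[
\partial\,\E_\theta[\widetilde B^\alpha] = \E[B^\alpha]\,\E_\theta[\xi^\alpha]\sum_{\beta \subseteq \alpha}b_\beta = \E[S_0B^\alpha]\,\E_\theta[\xi^\alpha] = \E_\theta[S_0\widetilde B^\alpha].
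\]
The monomials span all real functions \(g\) on \(\{0,1\}^J\), so
\begin{equation}\label{eq:score}
\partial\,\E_\theta[g(\widetilde B)] = \E_\theta[S_0\,g(\widetilde B)] \quad\text{for every } g \text{ and } \theta.
\end{equation}

By (ii) and \eqref{eq:noise}, the law of \((\xi_j)_{j \in J_D}\) does not depend on \(\theta\). Neither, then, does the law of \((S_0,\widetilde V_D,Y_{-D})\). As \(p \to 0\), this law converges to that of \((S_0,V_D,Y_{-D})\) on a fixed finite set. In view of \eqref{eq:dec0}, we may fix \(p\) so small that
\begin{equation}\label{eq:dec1}
\E\Var(S_0 \mid \widetilde V_D,Y_{-D}) \leq 2^{|R|+1}\delta, \qquad D \in \F.
\end{equation}

\emph{Step 3.} Draw the \(\theta_\beta\) independently, with densities \(\varphi_\beta(y) \propto y^2(\ell_\beta - y)^2\) on \([0,\ell_\beta]\). Given \(\theta\), make \(m\) independent copies, indexed by \(t\), of all the variables in Steps 1 and 2. Let \(U_i\) consist of the \(m\) copies of \(Y_i\) and of the auxiliary variables assigned to \(i\). Then \(U_i\) takes finitely many values. The \(U_i\) are independent, because \(\theta_\beta\) affects only the copies of \(\zeta_\beta\), and these are all assigned to one element. Define
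\[
W_D = (\widetilde V_{D,t})_{t=1}^m, \qquad \overline S = m^{-1/2}\sum_{t=1}^m S_{0,t}.
\]
Then \(W_D\) is a function of \(U_D\), and \(\E\overline S^2 = 1\). For fixed \(D\), the triples \((S_{0,t},\widetilde V_{D,t},Y_{-D,t})\) are independent and identically distributed even without conditioning on \(\theta\), since their conditional law does not depend on it. Thus \eqref{eq:dec1} yields
\begin{equation}\label{eq:dec2}
\E\Var(\overline S \mid W_D,U_{-D}) \leq 2^{|R|+1}\delta \quad\text{for every } m.
\end{equation}

By \eqref{eq:score} and the product rule,
\[
\E_\theta[\overline S\,g(W)] = m^{-1/2}\,\partial\,\E_\theta[g(W)]
\]
whenever \(g\) is a product of functions of the separate copies. By linearity, the same holds for every real \(g\). Integrate over \(\theta\). As each \(\varphi_\beta\) vanishes at the ends of its interval, integration by parts gives
\[
\E[\overline S\,g(W)] = -m^{-1/2}\,\E[g(W)\Psi], \qquad \Psi = \sum_\beta b_\beta\frac{\varphi_\beta'(\theta_\beta)}{\varphi_\beta(\theta_\beta)}.
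\]
The variable \(\Psi\) does not depend on \(m\), and it is square integrable because each \((\varphi_\beta')^2/\varphi_\beta\) is bounded. Taking \(g(W) = \E[\overline S \mid W]\) and applying the Cauchy--Schwarz inequality, we obtain
\[
\norm{\E[\overline S \mid W]} \leq m^{-1/2}\norm{\Psi}.
\]

For large \(m\), let \(S\) be \(\overline S - \E[\overline S \mid W]\) divided by its norm. Then \(S\) is a function of \(U_R\) with \(\E S^2 = 1\) and \(\E[S \mid W] = 0\), and \(\norm{S - \overline S} \to 0\) as \(m \to \infty\). If \(\delta\) was chosen so that \(2^{|R|+1}\delta < \varepsilon\), then \eqref{eq:dec2} shows that \((U,W,S)\) is an \(\varepsilon\)-scheme once \(m\) is large enough.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:solid}}

The argument for cycles follows Badea, Grivaux and M\"uller (2011). We work on the mean-zero subspace of \(L^2(\pi)\), which we may assume is nonzero, and write \(\lambda = \lambda_\pi(\A)\).

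If \(\lambda = 0\), there are unit vectors \(f_n\) with \(\norm{f_n - P_If_n} \to 0\) for all \(I \in \A\). Then \(\norm{f_n - Qf_n} \to 0\) for every sampler \(Q\) on \(\A\), so \(1\) is in the spectrum of \(Q - \Pi\).

Suppose that \(\lambda > 0\). A mixture \(Q\) is positive semidefinite and satisfies \(\langle f,(\Id - Q)f\rangle \geq \lambda(\min_d w_d)\norm{f}^2\), so it has a spectral gap. For a cycle \(Q = P_{I_g}\cdots P_{I_1}\), put \(h_0 = f\) and \(h_d = P_{I_d}h_{d-1}\). Since \(h_d\) lies in the range of \(P_{I_d}\),
\[
\norm{f - P_{I_d}f}^2 \leq \norm{f - h_d}^2 \leq g\sum_{j=1}^g\norm{h_{j-1} - h_j}^2 = g\bigl(\norm{f}^2 - \norm{Qf}^2\bigr).
\]
Summing over the blocks gives \(\norm{Qf}^2 \leq (1 - \lambda/g^2)\norm{f}^2\).

\section{Proof of Lemma~\ref{lem:prod}}

Test functions of a single factor show that \(\lambda_\pi(\A) \leq \inf_k\lambda_{\pi_k}(\A)\). For the reverse inequality, consider first two factors, so that \(P_I = P_I^{(1)} \otimes P_I^{(2)}\). Writing \(L^2_0\) for mean-zero functions, we have
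\[
L^2_0(\pi) = \bigl(L^2_0(\pi_1) \otimes L^2(\pi_2)\bigr) \oplus \bigl(\ind \otimes L^2_0(\pi_2)\bigr),
\]
and both summands are invariant under every \(P_I\). Because \(P_I \leq P_I^{(1)} \otimes \Id\), the operator \(\sum_{I \in \A}(\Id - P_I)\) is at least \(\lambda_{\pi_1}(\A)\) on the first summand. It is at least \(\lambda_{\pi_2}(\A)\) on the second. Induction handles finitely many factors. The infinite case follows because functions of finitely many factors are dense in \(L^2(\pi)\).

Under the hypotheses of the second assertion, the Borel--Cantelli lemma shows that \(X^k = \zero^k\) for all but finitely many \(k\), almost surely. Restrict the \(v\)th coordinate space to the countable set of sequences that eventually agree with \((\zero^k_v)_k\). Every state of the restricted product has mass \(\prod_k\pi_k(x^k) > 0\). For pairwise fields, rescale each vertex and edge factor of \(\pi_k\) to equal one at \(\zero^k\). Their products over \(k\) then contain only finitely many terms different from one, and they factorize \(\pi\). For Bayesian networks, take the product over \(k\) of the kernels at each vertex.

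\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}
\small

Badea, C., Grivaux, S. and M\"uller, V. (2011). The rate of convergence in the method of alternating projections. \emph{Algebra i Analiz} \textbf{23} 1--30.

Bradley, R. C. (2001). A stationary rho-mixing Markov chain which is not ``interlaced'' rho-mixing. \emph{J. Theoret. Probab.} \textbf{14} 717--727.

Brightwell, G. R. and Winkler, P. (2000). Gibbs measures and dismantlable graphs. \emph{J. Combin. Theory Ser. B} \textbf{78} 141--166.

Chlebicka, I., {\L}atuszy\'nski, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. \emph{Ann. Appl. Probab.} \textbf{35} 142--157.

Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} \textbf{1} 36--61.

Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.} \textbf{46} 2623--2656.

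Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. \emph{Ann. Statist.} \textbf{21} 2001--2021.

Gelfand, A. E. and Smith, A. F. M. (1990). Sampling-based approaches to calculating marginal densities. \emph{J. Amer. Statist. Assoc.} \textbf{85} 398--409.

Geman, S. and Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{6} 721--741.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} 59--79.

Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. \emph{Electron. Comm. Japan Part III} \textbf{72}(9) 56--64.

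Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations} 85--103. Plenum, New York.

Kwon, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Liu, J. S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. \emph{J. Amer. Statist. Assoc.} \textbf{89} 958--966.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} \textbf{81} 27--40.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

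Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, Cambridge.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. \emph{Ann. Statist.} \textbf{36} 95--117.

Qin, Q., Ju, N. and Wang, G. (2023). Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{59} 291--317.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} \textbf{28} 100--113.
\par
\endgroup

\end{document}
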